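# How Many GFlowNets Does It Take to Simulate General Mellowmax?

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for scientific discovery are trained to satisfy a soft Bellman equation over an exponentially large set of objects. GFlowNets use the logsumexp backup. Trajectory general mellowmax (TGM) uses a three-parameter deformation of it, at almost the same cost per gradient step. We ask whether the TGM sampler can be obtained from GFlowNets by reshaping the reward. We allow a sequence of ideally trained GFlowNets, each with a reward computed from the flows of its predecessors. The answer is governed by convexity. For sequences of length $d$, $O(\log d)$ GFlowNets suffice when the backup has positive curvature in every non-constant direction. For all other parameters, estimating the probability of an event under the TGM sampler is PSPACE-complete. We also prove unconditional lower bounds. A non-convex backup needs $\widetilde\Omega(\sqrt d)$ GFlowNets, even if it is monotone and non-expansive. For a non-monotone backup, such as soft mellowmax, the number needed is $\Theta(d/\log d)$.

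## 1 Introduction

Proteins and other discrete candidates can be built one token at a time and then scored by a proxy reward. Generative flow networks (GFNs) learn to sample them with probability proportional to the exponentiated score (Bengio et al., 2021). Jiralerspong et al. (2025) observe that this target can be dominated by a multitude of mediocre objects. They replace the GFN backup by the *general mellowmax* (GM) operator and train it with a trajectory-level loss, obtaining TGM.

A natural objection is that a GFN with a better reward might do the same job. Jiralerspong et al. (2025, App. B.1) test one version of this objection empirically, by raising the reward exponent. We study a much stronger version, in which one may train many GFNs and build each reward from everything learned so far. If a few GFNs always suffice, TGM is a form of reward shaping. If not, its backup performs a different kind of computation. Both cases occur.

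**Our contributions:** (1) We prove a **dichotomy over all GM parameters**: either $O(\log d)$ GFNs reproduce the TGM sampler, or estimating its event probabilities is PSPACE-complete; (2) We prove **unconditional lower bounds** on the number of GFNs for every non-convex backup, and these are tight for the settings used in biological design; (3) We show that **a fixed non-convex soft maximum can compute a minimum**. Non-expansiveness, the usual criterion for a well-behaved operator, therefore does not stop a one-player generation task from encoding a two-player game.

## 2 Related work

GFNs are a form of entropy-regularized RL (Tiapkin et al., 2024; Deleu et al., 2024). Alternative backups are usually judged by non-expansiveness. Asadi & Littman (2017) propose mellowmax because the Boltzmann backup lacks this property. Gan et al. (2021) give a contraction condition for soft mellowmax on a bounded range, and an example where it expands. Several GFNs have also been combined into mixtures or multi-objective samplers (Younis et al., 2026; Yoon et al., 2026). We know of no earlier bound on the number of GFNs needed to simulate GM.

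Our upper bound is mirror descent on trajectory distributions (Neu et al., 2017), analyzed through relative smoothness and strong convexity (Bauschke et al., 2017; Lu et al., 2018). Iterated soft RL has been used for convex objectives, with sublinear rates (Moreno et al., 2023; Milosevic et al., 2026). Policy mirror descent converges linearly for general convex regularizers, with an iteration bound proportional to the horizon (Zhan et al., 2021). The GM regularizer depends on the Q-values, so it lies outside the framework of Geist et al. (2019). We identify when it can be replaced by an ordinary regularizer with a condition number independent of the horizon.

Succinct planning is classically PSPACE-hard in the presence of an opponent or of chance (Stockmeyer & Meyer, 1973; Papadimitriou, 1985). Our tasks have neither, and the hardness comes from the backup. Every monotone, shift-equivariant map is the Bellman operator of *some* game (Kolokoltsov, 1992), whereas we show that one fixed map simulates *all* AND/OR games. Our gates borrow the comparison method for monotone schemes (Barles & Souganidis, 1991) and the finite-difference idea of universal approximation (Leshno et al., 1993).

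## 3 Background and Motivation

**Sequence generation.** States are strings over $[k]$, $k\ge2$, of length at most $d$. Objects are strings of length $d$. The reward $\Phi:[k]^d\to[-d,d]$ takes values in $2^{-d}\mathbb Z$. Any polynomial range and precision reduces to this case by appending tokens that $\Phi$ ignores. We write $\mathrm{lse}$ for logsumexp and $\sigma_t(Q)$ for $\mathrm{softmax}(tQ)$.

**GFNs.** The GFN with log-reward $\Psi$ has log-flows $F(s)=\log\sum_{x\succeq s}e^{\Psi(x)}$, where $x$ ranges over the completions of $s$. Its policy $e^{F(sa)-F(s)}$ samples proportionally to $e^{\Psi}$.

**General mellowmax.** Fix rational parameters $q\in[0,1]$, $\alpha\ge0$ and $\omega>0$. Implicit constants may depend on these and on $k$. Put $b=q\alpha+\omega$ and $\rho=\alpha/b$, so that $q\rho<1$. The GM backup is
$$G(Q)=\tfrac1\omega\big[\mathrm{lse}(bQ)-q\,\mathrm{lse}(\alpha Q)\big].\tag{1}$$
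It is real analytic, its derivatives of each positive order are bounded, and
$$G(Q+c\mathbf 1)=G(Q)+c,\qquad |G(Q)-\max Q|\le c_0:=\tfrac{\log k}{\omega}.\tag{2}$$
Set $v(x)=\Phi(x)$ at objects. At other states, set $Q^*_s=(v(sa))_{a\in[k]}$ and $v(s)=G(Q_s^*)$. The **TGM sampler** $p_\Phi$ follows the policy $\sigma_b(Q^*_s)$. This is the policy obtained when the TGM constraint holds on all trajectories (Jiralerspong et al., 2025, Thm. 4.1).

### 3.1 Cascades of GFlowNets

**Motivating example.** Take $k=2$ and $q=\alpha=\omega=1$. A state whose two children have exponentiated rewards $(6,2)$ has $e^v=5$. With rewards $(6,1)$ it has $e^v=37/7>5$. If these states are siblings, TGM prefers the dominated one, and the two objects with reward $6$ get different probabilities. So no pointwise transformation of the reward turns a GFN into TGM. We therefore allow far more general reshaping.

**Definition 3.1.** A *cascade* with $T$ stages and budget $n\ge\max(d,T)$ operates as follows.

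1. Stage $t$ specifies a log-reward $\Psi_t:[k]^{d_t}\to[-n,n]$, with $d_t\le n$. Each value $\Psi_t(x)$ is determined by $x$ and at most $n$ adaptive look-ups in $\Phi,\hat F_1,\dots,\hat F_{t-1}$.
2. An oracle returns a table $\hat F_t$ of multiples of $1/n$ that is within $1/n$ of the log-flow of $\Psi_t$ at every state.
3. After stage $T$, an object is generated from $n$ random bits and at most $n$ adaptive look-ups in $\Phi$ and the tables.

The cascade *$\varepsilon$-simulates TGM* if its output is within total variation $\varepsilon$ of $p_\Phi$, for all $\Phi$ and all valid oracle answers. Computation between look-ups is unrestricted. If it takes polynomial time, we call the cascade *efficient*.

The oracle removes every difficulty of training a GFN, including exploration. We also consider the promise problem **Event**: given $d$ and circuits for $\Phi$ and for a set $E\subseteq[k]^d$, decide whether $p_\Phi(E)\ge2/3$ or $p_\Phi(E)\le1/3$.

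## 4 The four regimes of general mellowmax

With $\nu=\sigma_b(Q)$ and $\mu=\sigma_\alpha(Q)$, differentiating Eq. 1 gives
$$\nabla G(Q)=\frac{\nu-q\rho\mu}{1-q\rho},\qquad u^\top\nabla^2G(Q)u=\frac{b\,[\mathrm{Var}_\nu(u)-q\rho^2\mathrm{Var}_\mu(u)]}{1-q\rho}.\tag{3}$$
Define the **curvature ratio**
$$\kappa=\sup_{Q,\ u\notin\mathbb R\mathbf 1}\ \frac{q\rho^2\,\mathrm{Var}_\mu(u)}{\mathrm{Var}_\nu(u)}.$$
Thus $G$ is convex exactly when $\kappa\le1$. We call $G$ *monotone* if $\nabla G\ge0$ everywhere. The entries of $\nabla G$ sum to one, so this is equivalent to non-expansiveness in the sup norm.

| Regime | Condition | Number of GFNs | Event |
|---|---|---|---|
| I | $\kappa<1$ | $O(\log d)$ | $O(\log d)$ alternations |
| II | $\kappa=1$ | $O(d/\log d)$ | PSPACE-complete |
| III | $\kappa>1$, monotone | $\Omega(\sqrt d/\log^{3/2}d)$ and $O(d/\log d)$ | PSPACE-complete |
| IV | not monotone | $\Theta(d/\log d)$ | PSPACE-complete |

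*Table 1: The cost of simulating TGM. Alternations are those of a polynomial-time alternating machine.*

**Theorem 4.1 (Dichotomy).** *Fix $\varepsilon\in(0,1/2)$. The bounds in Tab. 1 hold for $\varepsilon$-simulation. The upper bounds are achieved by efficient cascades of polynomial budget. The lower bounds hold for all cascades of polynomial budget. In regime I, $O(\log(d/\varepsilon))$ stages and budget $\mathrm{poly}(d/\varepsilon)$ suffice uniformly in $\varepsilon$.*

See App. D for the proof. It also shows that, unless PSPACE collapses to polynomial time with logarithmically many alternations, an efficient cascade with $O(\log d)$ stages exists *if and only if* $\kappa<1$. The next result locates the regimes (see App. A).

**Proposition 4.2.**

*(a) If $\kappa\le1$, then $q\rho\mu\le\kappa\nu$ for all $Q$, and $G$ is monotone.*

*(b) If $q\alpha=0$ or $\rho=1$, then $\kappa<1$ and $p_\Phi\propto e^{b\Phi}$.*

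*(c) If $q\alpha>0$ and $\rho<1$, then $G$ is not monotone.*

*(d) If $q>0$ and $\rho>1$, the supremum defining $\kappa$ is attained. Let*
$$K(t)=1+\frac{1-t\rho}{\rho-1}\,t^{-\rho/(\rho-1)}.$$
*Then $G$ is monotone if and only if $k\le K(q)$. Moreover, $\kappa<1$ if $k<K(q\rho)$, and $\kappa>1$ if $k>2K(q\rho)$. For $k=2$, $\kappa=q\rho^2$.*

All four regimes occur. For $k=2$, $q=1/4$ and $\alpha=1$, regime I is $\omega\in(1/4,3/4]$, regime II is $\omega=1/4$, and regime III is $\omega\in[1/12,1/4)$. Every other $\omega$ is in regime IV.

Part (c) covers soft mellowmax ($q=1$, $\alpha>0$). It also covers every $q>0$ when $\omega\ge\alpha>0$, as in the TF-Bind-8, UTR, AMP and GFP experiments of Jiralerspong et al. (2025). Our $O(d/\log d)$ cascade is plain backward induction and uses its GFNs only as memory. In regime IV, the ability of a GFN to sum over exponentially many objects therefore saves at most a constant factor in the number of stages.

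## 5 Convex backups via residual reweighting

Assume $\kappa<1$ and fix a rational $\theta\in(0,1-\kappa]$. For a table $Q=(Q_s)$ and an object $x$ with prefixes $s_i$ and next tokens $a_i$, define the residual
$$r_Q(x)=\Phi(x)-\sum_{i<d}\big(Q_{s_i}[a_i]-G(Q_{s_i})\big).$$
Its variance is the TGM loss (Jiralerspong et al., 2025, Lemma E.1).

We iterate on the auxiliary policy $\nabla G(Q_s)$, which in general differs from the TGM policy $\sigma_b(Q_s)$. Let $P$ be its distribution over objects, and let $P^*$ be the corresponding distribution for $Q^*$. The next GFN has log-reward
$$\Psi(x)=\log P(x)+\theta b\,r_Q(x).\tag{4}$$

**Proposition 5.1.** *Let $P^+\propto e^\Psi$. Then at every state $s$, the laws of the completions of $s$ satisfy*
$$\mathrm{KL}\big(P^*(\cdot|s)\,\|\,P^+(\cdot|s)\big)\le(1-\theta^2)\,\mathrm{KL}\big(P^*(\cdot|s)\,\|\,P(\cdot|s)\big).$$

The contraction factor depends on neither $d$ nor $\Phi$, and the initial divergence is at most $d\log k$. App. B proves the proposition, handles inexact flows, and converts back to the TGM policy.

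## 6 Other backups play games

A *$G$-formula* is built from variables and constants by adding constants and applying $G$. Its depth is the nesting depth of $G$. By Eq. 2, every $G$-formula is the root value of a generation task, and $G(y,z,\dots,z)$ is within $c_0$ of $\max(y,z)$. This supplies one player. Outside regime I, the backup also supplies chance or an opponent.

**Proposition 6.1 (Gates).** *Let $R\ge2$ be an integer.*

*(a) In regime II, some $G$-formula of depth $R^{10}$ is within $O(1)$ of $(y+z)/2$ whenever $|y-z|\le R$.*

*(b) In regime III, some $G$-formula of depth $O(R)$ is within $O(\log R)$ of $\min(y,z)$ whenever $|y-z|\le R$.*

*(c) In regime IV, there is $\delta>0$ with the following property. Say that $y$ encodes the bit $i$ if $|y-\delta i|\le\delta/100$. Two fixed $G$-formulas map encodings of two bits to encodings of their AND and their OR.*

Part (b) may be unexpected, since $G$ is increasing and always close to the maximum. The idea is to place $y$ and $z$ on the two sides of a long walk, which spreads their gap over many small differences. Along a direction of negative curvature, the backup penalizes each small difference. These penalties add up until the smaller input wins. See App. C for the proof.

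The gates in (b) and (c) use only analyticity and Eq. 2. Our cascade lower bounds therefore hold for every non-convex Lipschitz backup with these properties. In particular, the $\Omega(d/\log d)$ bound holds for the Boltzmann backup with its softmax policy.

## 7 Conclusion

Convexity decides whether TGM reduces to a few GFNs. With positive curvature, logarithmically many rounds of residual reweighting recover it. Otherwise it can encode any polynomial-space computation. These are worst-case statements, and they do not say that the proxies used in practice are hard.

Some quantitative questions remain open. We do not determine the optimal number of stages in regimes I–III. For $k\ge3$, our closed form locates the boundary $\kappa=1$ only up to a factor of two in $k$.

# Appendix

We repeatedly use that $\pi\le c\pi'$ implies $\mathrm{Var}_\pi\le c\,\mathrm{Var}_{\pi'}$. This follows from $\mathrm{Var}_\pi(u)=\min_t\sum_a\pi_a(u_a-t)^2$. We write $L$ for the Lipschitz constant of $G$ in the sup norm.

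## A Proof of Prop. 4.2

**(a)** The function $\kappa\,\mathrm{lse}(bQ)-q\,\mathrm{lse}(\alpha Q)$ is convex by the definition of $\kappa$. It stays bounded as one coordinate tends to $-\infty$, so it is nondecreasing in that coordinate. Its gradient is $b(\kappa\nu-q\rho\mu)$, which gives the inequality. Monotonicity of $G$ follows from Eq. 3.

**(b)** If $q\alpha=0$, then $\kappa=0$. If $\rho=1$, then $\kappa=q<1$. In both cases $G$ equals $\mathrm{lse}(bQ)/b$ plus a constant.

**(c)** At $Q=-te_1$, we have $\mu_1/\nu_1\to\infty$ as $t\to\infty$. Hence $\partial_1G$ becomes negative.

**(d)** For real $n\ge1$, let
$$M(n)=\max_{y\ge0}\frac{1+(n-1)y}{1+(n-1)y^\rho}.$$
The maximum is attained in $(0,1]$. Since $\max_{y\ge0}(t\rho y-y^\rho)=(\rho-1)t^{\rho/(\rho-1)}$, clearing denominators gives
$$t\rho M(n)\le1\iff n\le K(t),\tag{5}$$
and likewise with strict inequalities.

The ratio $\mu_a/\nu_a$ is largest at a maximal coordinate of $Q$. There it equals $(1+\sum y_a)/(1+\sum y_a^\rho)$, where $y_a=e^{b(Q_a-\max Q)}$ ranges over the other coordinates. By Jensen's inequality, its maximum over $Q$ is $M(k)$. Thus $G$ is monotone exactly when $q\rho M(k)\le1$, and $\kappa\le q\rho^2M(k)$.

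Taking $Q=(0,0,-t,\dots,-t)$ and $u=e_1-e_2$ gives $\kappa\ge q\rho^2M(k/2)$. The thresholds now follow from Eq. 5. For $k=2$, the variance ratio is $\mu_1\mu_2/(\nu_1\nu_2)\le1$, with equality at $Q=0$.

It remains to show that $\Lambda=\sup\mathrm{Var}_\mu(u)/\mathrm{Var}_\nu(u)\in[1,M(k)]$ is attained. Note that $\nu$ ranges over all positive probability vectors and $\mu\propto\nu^\rho$. Take a maximizing sequence with $\mathbb E_\nu u=0$ and $\mathbb E_\nu u^2=1$. Along a subsequence, $(\nu,\mu)\to(\bar\nu,\bar\mu)$ with common support $I$, and $u\to\bar u$ on $I$. For $a\notin I$, we have $\mu_au_a^2\le\mu_a/\nu_a\to0$. Therefore
$$\mathrm{Var}_{\bar\mu}(\bar u)=\Lambda,\qquad 0<\mathrm{Var}_{\bar\nu}(\bar u)\le1.$$
Suppose $I\ne[k]$. Give each missing action mass $y$ and $u$-value $\mathbb E_{\bar\nu}\bar u$, and renormalize. The ratio becomes at least $\Lambda(1+y)/(1+O(y^\rho))$, which exceeds $\Lambda$ for small $y$. This is impossible, so $I=[k]$ and the supremum is attained. ∎

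## B Upper bounds

### B.1 Curvature relative to entropy

Assume regime I and define $\Omega(\pi)=\sup_Q\,[\langle\pi,Q\rangle-G(Q)]$ on the simplex. For $w=\nabla G(Q)$ and $w'=\nabla G(Q')$, put
$$D(Q,Q')=G(Q)-G(Q')-\langle w',Q-Q'\rangle=\Omega(w')+G(Q)-\langle w',Q\rangle.$$

**Lemma B.1.** *We have $\nabla G(Q)\ge\theta\sigma_b(Q)$. Every positive probability vector $\pi$ equals $\nabla G(Q)$ for some $Q\in[-2c_0/\min\pi,\,0]^k$. Moreover,*
$$\tfrac\theta b\,\mathrm{KL}(w'\|w)\le D(Q,Q')\le\tfrac1{\theta b}\,\mathrm{KL}(w'\|w),\tag{6}$$
$$\mathrm{KL}\big(\sigma_b(Q')\,\|\,\sigma_b(Q)\big)\le\theta^{-2}\,\mathrm{KL}(w'\|w).\tag{7}$$

*Proof.* Prop. 4.2(a) gives $\theta\nu\le(1-q\rho)w\le\nu$, which proves the first claim. Comparing variances in Eq. 3, we get
$$\theta b\,\mathrm{Var}_w(u)\le u^\top\nabla^2G(Q)u\le\tfrac b\theta\,\mathrm{Var}_w(u).\tag{8}$$

By Eq. 2, $\langle\pi,Q\rangle-G(Q)$ is shift-invariant, is at least $-c_0$ at $Q=0$, and is at most $c_0-(\min\pi)(\max Q-\min Q)$. It therefore has a maximizer in the stated box, and there $\nabla G=\pi$.

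By Legendre duality on $\mathbb R^k/\mathbb R\mathbf 1$, the Hessian of $\Omega$ at $w$ is the inverse of $\nabla^2G(Q)$. The inverse of the form $\mathrm{Var}_w$ is $\sum_a z_a^2/w_a$ on sum-zero vectors $z$, which is the Hessian of negative entropy. Also, $D(Q,Q')$ is the Bregman divergence $\Omega(w')-\Omega(w)-\langle Q,w'-w\rangle$. Inverting Eq. 8 and integrating from $w$ to $w'$ gives Eq. 6.

Finally, Eq. 3 shows that $G-\frac\theta b\mathrm{lse}(b\,\cdot)$ is convex. Thus $D(Q,Q')\ge\frac\theta b\mathrm{KL}(\sigma_b(Q')\|\sigma_b(Q))$. Together with Eq. 6, this gives Eq. 7. ∎

### B.2 Proof of Prop. 5.1

On the completions of $s$, Eq. 4 differs by a constant from the same expression for the subtree rooted at $s$. It therefore suffices to treat the root.

Any positive distribution $P'$ has a policy of the form $w'_s=\nabla G(Q'_s)$. By the definition of $D$, for every table $Q$,
$$J(P'):=\mathbb E_{P'}\Big[\Phi-\sum_i\Omega(w'_{s_i})\Big]=\mathbb E_{P'}\Big[r_Q-\sum_iD(Q_{s_i},Q'_{s_i})\Big].\tag{9}$$
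For $Q=Q^*$, the residual telescopes to the constant $v(\emptyset)$. Hence $P^*$ maximizes $J$.

Let $Z=\sum_xe^{\Psi(x)}$. Using Eqs. 6 and 9 and the chain rule for KL,
$$\begin{aligned}\log Z&=\theta b\,\mathbb E_{P^+}r_Q-\mathrm{KL}(P^+\|P)\\&\le\theta b\,J(P^+)\le\theta b\,J(P^*)\\&\le\theta b\,\mathbb E_{P^*}r_Q-\theta^2\,\mathrm{KL}(P^*\|P).\end{aligned}$$
Substitute this into $\mathrm{KL}(P^*\|P^+)=\mathrm{KL}(P^*\|P)-\theta b\,\mathbb E_{P^*}r_Q+\log Z$. ∎

### B.3 The cascade in regime I

Set $\eta=\theta^4\varepsilon^2/(6d^2)$. Let $\mathcal N$ be a grid of mesh $c\eta^2$ in $[-8kc_0/\eta,0]^k$ that contains $0$, where $c$ is a small constant. It has $\mathrm{poly}(1/\eta)$ points.

For any probability vector $\pi$, apply Lemma B.1 to $(1-\eta/4)\pi+\eta\mathbf 1/(4k)$ and round to the grid. Since $\nabla^2G$ is bounded, this gives $Q\in\mathcal N$ with $\nabla G(Q)\ge(1-\eta/4)^2\pi$. A finite-precision search of the grid therefore finds, in polynomial time, a point with $\nabla G(Q)\ge e^{-\eta}\pi$.

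Start from the table $Q^0=0$. Stage $t$ uses Eq. 4 with $Q^{t-1}$. Define $Q^t_s$ by running the search on $\pi=\sigma_1((\hat F_t(sa))_a)$. Each value of $\Psi_t$ needs at most $kd+1$ look-ups. It has magnitude $O(d/\eta)$, because $\nabla G\ge\theta\sigma_b$. So a budget $n=\mathrm{poly}(d/\varepsilon)$ with $n\ge2/\eta$ suffices.

The policy $\nabla G(Q^t_s)$ is at least $e^{-2\eta}$ times the exact policy of stage $t$. Let $P^t$ be its distribution and put $\mathcal E_t=\max_s\mathrm{KL}(P^*(\cdot|s)\|P^t(\cdot|s))$. Prop. 5.1 gives
$$\mathcal E_0\le d\log k,\qquad \mathcal E_t\le(1-\theta^2)\mathcal E_{t-1}+2d\eta.$$
Thus $\mathcal E_T\le3d\eta/\theta^2$ for some $T=O(\log(1/\eta))$.

Finally, sample with the policy $\sigma_b(Q^T_s)$, and call the resulting law $\hat p$. By Eq. 7 and the chain rule, $\mathrm{KL}(p_\Phi\|\hat p)\le d\,\mathcal E_T/\theta^2\le\varepsilon^2/2$. Pinsker's inequality gives total variation at most $\varepsilon/2$. Sampling with polynomially many random bits adds at most $\varepsilon/2$. ∎

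### B.4 Backward induction in all regimes

Errors grow by at most $L^d$ through the tree, so $O(d)$-bit arithmetic computes all values to within $2^{-d}$. Let $j=\lceil\log_kd\rceil$. Stage $t$ has an object for each pair $(s,i)$ with $|s|=d-tj$ and $i=O(d)$. Its log-reward is the $i$-th bit of the computed value of $s$. Unused strings get log-reward $0$.

The log-flow of an object is its log-reward, so these bits can be read exactly from $\hat F_t$. Each value is computed from the $k^j\le kd$ values below it in the preceding stage, or in $\Phi$. The sampler recomputes the Q-values it needs in the same way. This takes $\lfloor d/j\rfloor$ stages.

Evaluating the same recursion depth-first, and summing probabilities over $E$, puts Event in PSPACE. ∎

## C Proof of Prop. 6.1

### C.1 Walk formulas

In regimes II and III, $G$ is monotone. Choose $Q^0$ and a non-constant $u$ such that $u^\top\nabla^2G(Q^0)u$ is zero in regime II and negative in regime III.

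In regime III we take these rational. In regime II they exist by Prop. 4.2. The condition is then semialgebraic over $\mathbb Q$ in $(e^{bQ^0},u)$, so we take that pair algebraic. In both cases, all constants below are computable in polynomial time.

Let $w=\nabla G(Q^0)$. Shift and scale $u$ so that $\langle w,u\rangle=0$ and $\|u\|_\infty\le1$. The map
$$H(V)=G(Q^0+V)-G(Q^0)$$
is monotone and shift-equivariant, and $H(0)=0$.

The formula $W_{h,\xi}(y,z)$ is a complete tree of height $h$ with $H$ at each internal node. Its root has *position* $\xi$. The position of child $a$ is that of its parent plus $u_a$. Leaves at positions $\ge1$ carry $y$, and leaves at positions $\le-1$ carry $z$. The remaining leaves may carry either, so positions need only be computed approximately. By monotonicity, all node values lie between $y$ and $z$.

By translation and reflection, it suffices to analyze $z=0\le y\le R$.

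### C.2 Averaging

First, $w>0$. Indeed, $\partial_aG$ is nonnegative and nondecreasing along $e_a$. If it vanished at $Q^0$, it would vanish on a half-line, and then on the whole line by analyticity. This contradicts Eq. 2. Hence $\varsigma^2:=\sum_aw_au_a^2>0$.

Let $\mathsf N$ be the standard normal distribution function. Put $\ell_t=\sqrt{R^6+\varsigma^2t}$ and
$$f_t^\pm(\xi)=y\,\mathsf N\big((\xi\pm R^4)/\ell_t\big).$$
A leaf at position $\xi$ has value between $f_0^-(\xi)-O(1)$ and $f_0^+(\xi)+O(1)$.

Either profile $f$ solves $\partial_tf=\frac{\varsigma^2}2f''$, and its $j$-th derivative in $\xi$ is $O(R/\ell_t^j)$. Thus
$$f_t(\xi+u_a)-f_t(\xi)=f_t'(\xi)u_a+\tfrac12f_t''(\xi)u_a^2+O(R/\ell_t^3).$$
Expand $H$ to second order, using $\langle w,u\rangle=0$ and $u^\top\nabla^2H(0)u=0$:
$$H\big((f_t(\xi+u_a))_a\big)=f_t(\xi)+\tfrac{\varsigma^2}2f_t''(\xi)+O(R^3/\ell_t^3)=f_{t+1}(\xi)+O(R^3/\ell_t^3).$$
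These errors are uniform in $\xi$, and $\sum_{t\ge0}R^3/\ell_t^3=O(1)$. By induction and monotonicity,
$$f_h^-(0)-O(1)\le W_{h,0}(y,0)\le f_h^+(0)+O(1).$$
For $h=R^{10}$, we have $f^\pm_h(0)=y\,\mathsf N(O(1/R))=y/2+O(1)$. This proves (a). ∎

### C.3 Minimum

By Taylor's theorem, there are rational $c,p_0>0$ such that $H(pu)\le-cp^2$ for $|p|\le p_0$. Set
$$\tau_t=4R/p_0^2+2ct,\qquad \ell=1+\big\lceil\sqrt{2R\tau_0}\big\rceil=O(R).$$
Assume that $R$ exceeds a large constant $R_0$, so that $\tau_{t+1}\le2\tau_t$. We claim that a node of height $t$ at position $\xi$ has value at most
$$U_t(\xi)=\frac{(\xi+\ell)^2}{2\tau_t}+\frac t{2\tau_0}.$$
For $t=0$, we have $U_0\ge0$ everywhere, and $U_0\ge R$ wherever a leaf can carry $y$.

For the inductive step, put $p=(\xi+\ell)/\tau_t$. If $|p|>p_0$, then $U_{t+1}(\xi)\ge p_0^2\tau_t/4\ge R$, and the claim holds. Otherwise, child $a$ has value at most $U_t(\xi)+pu_a+1/(2\tau_0)$. By monotonicity, the parent has value at most
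$$U_t(\xi)+H(pu)+\frac1{2\tau_0}\le\frac{p^2(\tau_t-2c)}2+\frac{t+1}{2\tau_0}\le\frac{p^2\tau_t^2}{2(\tau_t+2c)}+\frac{t+1}{2\tau_0}=U_{t+1}(\xi).$$

Take $h=\lceil4\ell^2/(cR)\rceil=O(R)$. Then $U_h(-\ell)\le c_1$ and $U_h(\ell)\le R/4+c_1$, for a constant $c_1$ independent of $R$.

Now let $y'=W_{h,\ell}(y,z)$ and $z'=W_{h,-\ell}(y,z)$, and take $R_0\ge4c_1$. If $y<z$, the same argument applies with $\xi-\ell$ in place of $\xi+\ell$. So for any inputs with $|y-z|\le R$,
$$0\le\min(y',z')-\min(y,z)\le c_1,\qquad |y'-z'|\le R/2.$$
Repeat with $R/2,R/4,\dots$ until the bound on the gap is at most $R_0$, and output either value. The depths sum to $O(R)$ and the errors to $O(\log R)$. This proves (b). ∎

### C.4 Boolean gates

Some partial derivative $\partial_aG$ takes a negative value $1-\lambda$, at a point $Q^1$. By Eq. 2 it also takes positive values, so it vanishes at some point $Q^2$. Consider the formulas
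$$A(y)=G(Q^1+y(\mathbf 1-e_a))-G(Q^1),\qquad B(y)=G(Q^2+ye_a)-G(Q^2).$$
We have $A(y)=\lambda y+O(y^2)$ with $\lambda>1$. Since $B$ is analytic and non-constant, $B(y)=cy^j+O(|y|^{j+1})$ for some $c\ne0$ and $j\ge2$.

Put $\delta_n=\lambda^{-n/(j-1)}$. Let $\mathcal C$ be the set of functions, in any number of variables, that are locally uniform limits of $F_n(\delta_n\,\cdot)/\delta_n$ for $G$-formulas $F_n$. This set contains constants and projections, and it is closed under composition. We show that it contains all polynomials.

**Affine maps.** The formula $G(Q+V)-G(Q)$ shows that $ty+(1-t)z\in\mathcal C$ for every $t$ in the range of $\partial_aG$. This range contains $1-\lambda$ and a neighborhood of $0$. Setting one input to zero gives multiplication by $\lambda$ and by every small real number, hence by every real number. Rescaling the inputs then gives addition.

**Powers.** Suppose $\lambda^n|y|$ is below a small constant. Induction on $i\le n$ gives $|A^{\circ i}(y)|\le2\lambda^i|y|$, and
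$$A^{\circ n}(y)=\lambda^ny\prod_{i<n}\big(1+O(\lambda^i|y|)\big)=\lambda^ny\big(1+O(\lambda^n|y|)\big).$$
On compact sets, $\lambda^nB(\delta_ny)=\delta_n(cy^j+O(\delta_n))$. The formulas $A^{\circ n}\circ B$ therefore show that $cy^j\in\mathcal C$. Taking $j-2$ finite differences and removing the affine part gives $y^2$. Polarization gives products, and hence all polynomials.

Let $S(y)=3y^2-2y^3$. If $y$ and $z$ are within $1/100$ of two bits, then $S(yz)$ and $S(y+z-yz)$ are within $1/500$ of their AND and their OR. Take $\delta=\delta_n$, with $n$ so large that both polynomials are approximated to within $1/500$ on $[-1,2]^2$. By continuity, the remaining slack lets us make the constants in the two formulas rational. This proves (c). ∎

## D Proof of Theorem 4.1

### D.1 A GFN costs a constant number of alternations

We use the relativized form of Stockmeyer's (1983) theorem. One deterministic polynomial-time machine, given a $\Sigma_2^{p,A}$ oracle, approximates $|A\cap\{0,1\}^\ell|$ within a factor $1+1/\ell$, for every set $A$.

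**Lemma D.1.** *Consider a cascade with $T$ stages and budget $n$, and an event $E$. For some valid choice of oracle answers, the output probability of $E$ can be computed to within $1/n$ from the table of $\Phi$ by an unbounded fan-in AND/OR/NOT circuit of depth $O(T+1)$ and size $2^{\mathrm{poly}(n)}$. If the cascade is efficient and $\Phi,E$ are given by circuits, this estimate is computable in polynomial time with $O(T+1)$ alternations.*

*Proof.* Let $N_t(x)$ be an integer within $1$ of $e^{\Psi_t(x)+3n}$, and let
$$A_{t,s}=\{(x,i):x\succeq s,\ 1\le i\le N_t(x)\}.$$
Then $\log|A_{t,s}|-3n$ is within $O(e^{-2n})$ of the log-flow at $s$. Encode the pairs by strings of length $\ell=Cn$, for a large constant $C$. Run Stockmeyer's machine and round the resulting log-flow to a multiple of $1/n$. Inductively in $t$, this defines valid tables $\hat F_t$.

An alternating machine verifies a deterministic oracle computation by guessing all the answers and universally choosing one to check. Apply this to Stockmeyer's machine, then to the predicate under its two quantifiers, then to the look-ups that determine $N_t(x)$. In $\mathrm{poly}(n)$ time and $O(1)$ alternations, a claim about an entry of $\hat F_t$ reduces to one claim about an earlier table or $\Phi$. One further count, over the random bits, estimates the probability of $E$.

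Times and alternations add over the stages. If the cascade is not efficient, we supply its rules as a fixed oracle. The standard conversion of quantifier blocks into gates (Furst et al., 1984) gives the circuit. ∎

With App. B.3, this proves the claim about Event in regime I.

### D.2 From formulas to rewards

**Lemma D.2.** *Fix $c,\varepsilon'>0$. Let $F$ be a $G$-formula of depth at most $h$. Suppose its inputs are $O(h)$ in magnitude, as are the sums of its constants along all paths. For every $d\ge Ch$, where $C$ is a large constant, there are a reward $\Phi$ on $[k]^d$ and an event $E$, with $E$ independent of the inputs, such that*
$$F\ge c\implies p_\Phi(E)\ge1-\varepsilon',\qquad F\le-c\implies p_\Phi(E)\le\varepsilon'.$$
*Each value $\Phi(x)$ depends on at most one input.*

*Proof.* Expand $G(F,0,\dots,0)$ into a complete tree, padding short branches with $y=G(y,\dots,y)-G(0)$. Push all constants to the leaves using Eq. 2. Each leaf now holds a constant plus at most one input. Round these rewards to $2^{-d}\mathbb Z$ and call the result $\Phi_0$. Rounding changes node values by at most $L^{h+1}2^{-d}\le c/4$.

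Under $p_{\Phi_0}$, the probability that the first token is $1$ is above $1/k$ by a constant if $F\ge c$. It is below $1/k$ by a constant if $F\le-c$.

Put $\Phi(x^1\cdots x^j)=\sum_i\Phi_0(x^i)$. By Eq. 2, the Q-values inside each block are those of $\Phi_0$ up to a shift. The blocks are therefore independent samples from $p_{\Phi_0}$. For a large constant $j$, let $E$ be the event that more than $j/k$ blocks begin with $1$. Finally, append ignored tokens to reach length $d$. The rewards are $O(h)$ in magnitude, so they lie in $[-d,d]$. ∎

Consider a binary AND/OR formula of depth $m\ge2$.

**Regime IV.** Encode the inputs by $0$ and $\delta$, substitute the gates of Prop. 6.1(c), and subtract $\delta/2$ from the output. Lemma D.2 applies with $h=O(m)$.

**Regime III.** Encode the inputs by $0$ and $R=\lceil C'm\log m\rceil$. Replace OR by $G(y,z,\dots,z)$, and AND by the gate of Prop. 6.1(b) for range $2R$. Minimum and maximum are non-expansive, so errors add over the levels. They total $O(m\log R)\le R/8$ for large $C'$, and every gate stays within its range. Subtract $R/2$ from the output. Lemma D.2 applies with $h=O(m^2\log m)$.

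### D.3 Lower bounds on the number of GFNs

Håstad (1986) proves that, for an absolute constant $c>0$, circuits of depth $\Delta\ge2$ for the parity of $N$ bits have size at least $2^{cN^{1/(\Delta-1)}}$.

For even $m$, the parity of $N=2^{m/2}$ bits is an AND/OR formula of depth $m$ in the literals. Apply App. D.2 with $\varepsilon'=(1/2-\varepsilon)/2$. Every bit of the table of $\Phi$ is a constant or a literal.

A cascade that $\varepsilon$-simulates TGM gives $E$ probability at least $1/2+\varepsilon'$ or at most $1/2-\varepsilon'$, according to the parity. By Lemma D.1, parity then has circuits of depth $\Delta=O(T+1)$ and size $2^{\mathrm{poly}(d)}$. Hence $N^{1/(\Delta-1)}\le\mathrm{poly}(d)$, so
$$T+1=\Omega(m/\log d).$$
We can take $m=\Omega(d)$ in regime IV and $m=\Omega(\sqrt{d/\log d})$ in regime III. This gives both lower bounds.

### D.4 PSPACE-hardness

A quantified Boolean formula with $m$ variables is an AND/OR formula of depth $m$ whose inputs are computable from their addresses. Evaluating it is PSPACE-complete (Stockmeyer & Meyer, 1973). In App. D.2, $\Phi(x)$ is computed by following one path through the gates, adding the constants on that path, and evaluating at most one input. So $\Phi$ and $E$ have polynomial-size circuits, constructible in polynomial time. Taking $\varepsilon'=1/3$ proves hardness in regimes III and IV.

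For regime II, we use the public-coin protocol of Shamir (1992). It maps an instance of any PSPACE language to a binary tree of polynomial depth $m$, with maximum and fair-average nodes and polynomial-time computable leaves in $\{0,1\}$. The value of the tree is at least $3/4$ for members and at most $1/4$ otherwise.

Scale the leaves by $R=C'm$, for a large integer $C'$. Substitute $G(y,z,\dots,z)$ for each maximum, and the gate of Prop. 6.1(a) for range $2R$ for each average. The total error is $O(m)\le R/8$, and the depth is polynomial. Subtracting $R/2$ and applying Lemma D.2 proves hardness.

App. B.4 gives membership in PSPACE and the remaining upper bounds. ∎
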